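# Exact Identification of Orthogonal Butterfly Dictionaries from Polylogarithmically Many Samples using L1 Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unstructured orthogonal dictionary in $\mathbb R^n$ cannot be identified from fewer than $n-1$ signals. We show that polylogarithmically many suffice for real orthogonal butterfly dictionaries. These consist of $\log_2n$ layers of $2\times2$ gates on a known dyadic hierarchy of coordinates, with all angles and all pairings unknown. The data are noiseless, and the coefficients are Bernoulli–Gaussian with any fixed density $\theta\in(0,1)$. For each ground truth in this class, $O((\log n\log\log n)^2)$ samples make it, with high probability, the unique global minimizer of the L1 objective over the class, up to signed permutations. This is optimal in the worst case up to the factor $(\log\log n)^2$. For arbitrary orthogonal networks of depth $d\le n$, we show that $O(d\log n)$ samples give any fixed relative accuracy, although exact identification can fail. The results concern identifiability and do not provide an efficient algorithm.**

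## I. Introduction

The Walsh–Hadamard and Haar transforms can be applied in $O(n\log n)$ operations, but they do not adapt to the data. A learned dictionary adapts, but it costs $n^2$ operations to apply and needs at least about $n$ training signals. A natural compromise keeps the layered form of a fast transform and learns its gates [8]–[10]. This reduces the cost of applying the dictionary. We ask whether it reduces the amount of training data to the same degree.

Such a dictionary has about $n\log n$ parameters, and a sparse signal supplies order $n$ zero coefficients. Counting therefore suggests a polylogarithmic sample size. Li, Zhu, Wakin and Tang [1] sought a guarantee of this size for $\ell_1$ minimization over the whole orthogonal group. It is not available there, as we explain below. We prove it for butterfly dictionaries, with global optimality in place of a first-order condition.

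Counting alone does not give this result. With $L\ll n$ samples, any one candidate atom can be made orthogonal to all the data, so the atoms cannot be analyzed separately. A competitor might also use many parameters to change only a few atoms. The main structural step is to show that a butterfly cannot do this.

**Notation** We write $\mathcal O_n$ for the orthogonal group and $\Pi$ for a signed permutation matrix. The operator, Frobenius, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$. Scalar functions act entrywise, and $\operatorname{sign}(0)=0$. Positive constants $c,C$ depend only on the density $\theta$ and may change from line to line. Throughout, $n\ge C$, $1\le d\le n$ and $\delta\in(0,1)$.

## II. Problem Formulation

### A. Butterfly dictionaries

A *layer* is an orthogonal matrix made of $1\times1$ and $2\times2$ blocks, called *gates*, that act on disjoint sets of coordinates. Every permutation is a product of two involutions, so every signed permutation is a product of two layers.

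A *hierarchy* of depth $d$ is a sequence $\mathcal P_0,\dots,\mathcal P_d$ of partitions of $\{1,\dots,n\}$ into *cells*. The partition $\mathcal P_0$ consists of singletons, and each partition refines the next.

**Definition 1.** *The butterfly class $\mathcal B$ of a hierarchy consists of all products $G_1\cdots G_d\Pi$ in which $G_\ell$ is a layer, and each $2\times2$ gate of $G_\ell$ joins coordinates in the same cell of $\mathcal P_\ell$ and in different cells of $\mathcal P_{\ell-1}$.*

In the *dyadic* case, $n=2^d$ and $\mathcal P_\ell$ consists of consecutive intervals of length $2^\ell$. Then $\mathcal B$ contains all standard butterfly matrices with orthogonal gates, including the Walsh–Hadamard, Haar and Haar wavelet packet bases. Both the gates and the pairs they join vary over $\mathcal B$. Every member can be applied in $O(nd)$ operations.

### B. Data model and learning problem

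We observe $Y=D_\sharp X_\sharp\in\mathbb R^{n\times L}$ and consider
$$\underset{D\in\mathcal B}{\text{minimize}}\ \ \|D^\top Y\|_1. \tag{1}$$
Equivalently, we minimize $\|X\|_1$ subject to $Y=DX$ and $D\in\mathcal B$. The problems in [1] are the same, with $\mathcal O_n$ in place of $\mathcal B$.

## III. Main Results

### A. Global identifiability

**Assumption 1.** *For a fixed $\theta\in(0,1)$, the entries of $X_\sharp$ are independent. Each is zero with probability $1-\theta$ and standard Gaussian otherwise.*

**Theorem 1.** *Suppose Assumption 1 holds. Fix a hierarchy of depth $d$ and any $D_\sharp\in\mathcal B$. If*
$$L\ge C\,d\log^2(2d)\log(n/\delta),$$
*then with probability at least $1-\delta$,*
$$\|D^\top Y\|_1-\|X_\sharp\|_1\ \ge\ cL\min_\Pi\|D\Pi-D_\sharp\|_*\qquad\text{for all }D\in\mathcal B. \tag{2}$$
*In particular, the global minimizers of (1) are exactly the matrices $D_\sharp\Pi$.*

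For the dyadic class and $\delta=1/n$, the sample size is $O((\log n\log\log n)^2)$. The power of $\log n$ cannot be lowered.

**Theorem 2.** *Suppose Assumption 1 holds, $\mathcal B$ is the dyadic class, $D_\sharp=I$ and $L\le c\log^2n$. With probability tending to one as $n\to\infty$, $D_\sharp$ is not a strict local minimizer of (1). If also $L\ge C$, then with probability tending to one the objective has a negative one-sided derivative along a curve in $\mathcal B$ starting at $D_\sharp$.*

Without the hierarchy, an approximate statement remains true.

**Theorem 3.** *Suppose Assumption 1 holds and $D_\sharp$ is any product of $d$ layers. Let $n^{-1/2}\le\epsilon\le1$ and $L\ge C\epsilon^{-2}d\log(n/\delta)$. With probability at least $1-\delta$, every product $D$ of $d$ layers with $\|D^\top Y\|_1\le\|X_\sharp\|_1$ satisfies $\min_\Pi\|D\Pi-D_\sharp\|_F^2\le\epsilon n$.*

Theorem 3 cannot be made exact. Any unit vector $v$ is the image of $e_1$ under $\lceil\log_2n\rceil$ layers, so $I-2vv^\top$ has depth at most $2\lceil\log_2n\rceil+1$. If $D_\sharp=I$ and $L\le n-2$, infinitely many of these reflections fix $Y$.

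### B. Related work

- Theorems 1 and 2 of [1] assert that the KKT conditions over $\mathcal O_n$ hold with $O(\log n)$ samples. These conditions require one subgradient $S\in\partial\|X_\sharp\|_1$ with $SX_\sharp^\top$ symmetric. The proof there treats each pair of rows separately, which lets $S$ depend on the pair. A common $S$ would make every directional derivative nonnegative. Our Theorem 2 therefore shows that the joint condition fails with high probability for $C\le L\le c\log^2n$.
- Local identifiability of unstructured dictionaries is proved in [2]–[4], with order $n\log n$ samples in the square case. Recovery algorithms appear in [5]–[7]. All these results use at least order $n$ samples.
- The closest work on our model is [8]–[10], which gives methods for learning fast transforms without an identification guarantee from sparse samples. The uniqueness results in [11] concern the factors of a matrix that is already known. The bounds in [12] control objective values, and their sample sizes grow at least linearly with the number of parameters.
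- Identifiability has also been studied for Kronecker products [13], unknown gains and filters [14], and Householder reflections [15]. We know of no earlier exact identification result for butterfly dictionaries from $o(n)$ sparse samples.
- Our proof adapts two classical devices. One is Maurey's empirical method [16], which was applied to layered networks in [17]. The other is the Riesz product argument for Khintchine-type inequalities [18].

## IV. Proof

Write $X=X_\sharp$ and $\Lambda=\log(n/\delta)$. For $Q\in\mathcal O_n$, set
$$F(Q)=\|QX\|_1-\|X\|_1,\qquad E=Q-I.$$
The left side of (2) is $F(D^\top D_\sharp)$. For an $n\times L$ matrix $H$, let $H^0$ retain only the entries at which $X$ vanishes.

Call $Q$ *aligned* if $\operatorname{tr}Q\ge\operatorname{tr}(\Pi Q)$ for all $\Pi$. An aligned matrix with rows $q_i$ satisfies
$$\|E\|_F^2=2(n-\operatorname{tr}Q)\le4\sum_i(1-\|q_i\|_\infty^2). \tag{3}$$
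Indeed, the entries with $Q_{ij}^2>1/2$ lie in distinct rows and columns. Extend their positions to a permutation. Every selected entry then satisfies $1-|Q_{ij}|\le2(1-\|q_i\|_\infty^2)$, and suitable signs give (3).

Fix $W_1,\dots,W_m\in\mathcal O_n$. An *edit* is a sequence of arbitrary layers $R_1,\dots,R_m$. Its product and its *cost* are
$$Q=A_m\cdots A_1,\quad A_\ell=W_\ell^\top R_\ell W_\ell,\qquad \kappa=\frac1m\sum_g\min(1,\sqrt m\,t_g). \tag{4}$$
Here $g$ runs over all gates, $R_g$ is the block of $g$, and $t_g=\|R_g-I\|$.

Theorems 1 and 3 rest on two lemmas, proved in the appendix.

**Lemma 1 (Growth).** *Suppose Assumption 1 holds. Let $2\le m\le6n$, $1/n\le\epsilon\le1$ and $L\ge m\Lambda/\epsilon^2$. With probability at least $1-\delta$, every edit with an aligned product satisfies*
$$F(Q)\ge L\big(c\|E\|_F^2-C\epsilon\kappa\big), \tag{5}$$
$$F(Q)\ge L\big(c\|E\|_*-C\epsilon\kappa\log m\big). \tag{6}$$

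**Lemma 2 (Rigidity).** *For each $D_\sharp\in\mathcal B$ there are $W_1,\dots,W_{6d}\in\mathcal O_n$ with the following property. For every $D\in\mathcal B$, the matrix $D^\top D_\sharp$ is the product of an edit of cost $\kappa\le C\|D-D_\sharp\|_*$.*

An edit of cost $\kappa$ is an average of networks with about $m\kappa$ nontrivial blocks, which limits how much it can overfit. Lemma 2 says that a butterfly cannot incur this cost without moving proportionally far from the truth.

### A. Proof of Theorem 1

The class $\mathcal B$ and both sides of (2) are invariant under $D\mapsto D\Pi$. We may thus assume that $Q=D^\top D_\sharp$ is aligned. Since $\|E\|_*=\|D-D_\sharp\|_*$, Lemma 2 and (6) give
$$F(Q)\ge L\big(c-C\epsilon\log(6d)\big)\|D-D_\sharp\|_*.$$
Take $\epsilon$ to be a small constant times $1/\log(6d)$. ∎

### B. Proof of Theorem 2

If $L$ is bounded, then $X$ has two zero rows with probability tending to one. Some layer allows a gate between them, and rotating this gate leaves the objective unchanged. Now let $L\ge C$.

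**Directions** In each layer choose a matching between the left and right halves of each cell. Let $B=\sum(e_ae_b^\top-e_be_a^\top)$ over the chosen pairs, with $a$ on the left. Rotating all these pairs by a common small angle gives a curve in $\mathcal B$ with one-sided derivative
$$F'(B)=\langle\operatorname{sign}X,BX\rangle+\|(BX)^0\|_1.$$
Let $\Gamma(X)$ be the minimum of $F'(B)$ over all choices. We first show that $\mathbb E\Gamma\le-n$.

**A random choice** Denote the rows of $X$ by $x_a$. For $\alpha\in(0,1]$ put
$$K_{ab}=\prod_{j=1}^L\Big(1+\alpha\operatorname{sign}(X_{aj}X_{bj})\operatorname{sign}(|X_{aj}|-|X_{bj}|)\Big).$$
Then $\mathbb E[K_{ab}\mid x_a]=\mathbb E[K_{ab}\mid x_b]=1$ and $\mathbb EK_{ab}^2\le e^{\alpha^2L}$. We will choose $\alpha$ so that $e^{\alpha^2L}\le\sqrt n$.

Use the $d'\ge d/3$ layers whose half-cells have size $k\ge\sqrt n$. Given $X$, propose each allowed pair an independent Poisson number of times, with mean $K_{ab}/(4k)$. Keep a proposal if no other proposal in that layer touches $a$ or $b$. Given $x_a$ and $x_b$, the pair is kept with probability $qK_{ab}/(4k)$, where
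$$1\ge q\ge\tfrac12-K_{ab}/(4k).$$

**The linear term** A kept pair contributes $Z=\langle\operatorname{sign}x_a,x_b\rangle-\langle\operatorname{sign}x_b,x_a\rangle$. Under the probability law with density $K_{ab}$, the variable $Z$ is a sum of $L$ independent terms of bounded variance. Each has mean $-\alpha\theta^2\,\mathbb E\big||g|-|g'|\big|$, where $g,g'$ are independent standard Gaussians. Under the same law, $q$ has mean at least $1/4$. Each layer has $nk/2$ allowed pairs, so
$$\mathbb E\langle\operatorname{sign}X,BX\rangle\le nd'(-c\alpha L+C\sqrt L).$$

**The zero entries** The squared Euclidean norm of row $a$ of $(BX)^0$ is at most $\sum_{b,b'}|\langle x_b,x_{b'}\rangle_a|$. The sum is over partners of $a$, and $\langle\cdot,\cdot\rangle_a$ uses only the coordinates where $x_a$ vanishes.

Given $X$, the probability that two distinct pairs are kept is at most the product of their Poisson means. The densities $K$ of pairs containing $a$ do not change the law on the zero set of $x_a$. The expected sum is therefore at most $d'L+d'^2\sqrt L$. By Cauchy–Schwarz,
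$$\mathbb E\|(BX)^0\|_1\le n\big(L\sqrt{d'}+d'L^{3/4}\big).$$

**Putting together** Take $\alpha=C'(d^{-1/2}+L^{-1/4})$ with $C'$ large. For $C\le L\le c\log^2n$, both conditions on $\alpha$ hold, and $\mathbb E\Gamma\le-n$.

Resampling one row changes each $F'(B)$ by at most $4dL$ times the largest modulus of an old or new entry. The Efron–Stein inequality [20] gives $\operatorname{Var}\Gamma\le Cnd^2L^2\log n=o(n^2)$. Hence $\Gamma<0$ with probability tending to one. ∎

### C. Proof of Theorem 3

Choose $\Pi$ so that $Q=\Pi^\top D^\top D_\sharp$ is aligned. This is a product of $2d+2$ layers, so it comes from an edit with all $W_\ell=I$ and $\kappa\le n$. Since $F(Q)\le0$, the claim follows from (5) with a small constant multiple of $\epsilon$. ∎

## Appendix

### A. Technical Tools

**Lemma 3** (Gaussian concentration and Poincaré inequalities [20]). *Let $f\ge0$ be a $K$-Lipschitz function of a standard Gaussian vector. For $u\ge1$, we have $|f-(\mathbb Ef^2)^{1/2}|\le3K\sqrt u$ with probability at least $1-2e^{-u}$.*

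**Lemma 4** (Self-bounding functions [21]). *Let $T\ge0$ be a function of independent variables, and let $T_j$ not depend on the $j$th one. If $0\le T-T_j\le1$ and $\sum_j(T-T_j)\le2T$, then for $t>0$,*
$$\mathbb P(T\le\mathbb ET-t)\le\exp\Big(-\frac{t^2}{4\mathbb ET+2t/3}\Big).$$

We realize $X$ as a Lipschitz image of a standard Gaussian matrix $Z$. Let $\bar\Phi$ be the Gaussian upper tail, and define $z_0$ by $2\bar\Phi(z_0)=\theta$. Let $\chi$ be the odd function that vanishes on $[-z_0,z_0]$ and satisfies $\theta\bar\Phi(\chi(z))=\bar\Phi(z)$ for $z>z_0$. There $0\le\chi(z)\le z$, so differentiation gives $0\le\chi'\le1/\theta$. We take $X=\chi(Z)$, and write $x=\chi(z)$ for one column.

Put $\beta=\theta\sqrt{2/\pi}$ and
$$b(y,h)=|y+h|-|y|-\operatorname{sign}(y)h,\qquad \Xi(B)=\langle\operatorname{sign}X,BX\rangle-\beta L\operatorname{tr}B.$$
Then $0\le b(y,h)\le2|h|$ and $b(0,h)=|h|$. Since $\operatorname{tr}E=-\|E\|_F^2/2$,
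$$F(Q)=-\tfrac\beta2L\|E\|_F^2+\Xi(E)+\|b(X,EX)\|_1. \tag{7}$$

**Lemma 5.** *There are $c_1>0$ and a Lipschitz function $w\ge0$ on $\mathbb R^2$, depending only on $\theta$, with $w(t,h)^2\le b(\chi(t),h)$ and the following property. If $\omega(B)=(\mathbb E\|w(z,Bx)\|_2^2)^{1/2}$, then every aligned $Q$ satisfies*
$$\omega(E)^2\ge(\beta/2+c_1)\|E\|_F^2.$$

*Proof.* Let $q$ be row $i$ of $Q$, and put $r=\|q-e_i\|_2$ and $h=\langle q-e_i,x\rangle$. Given the support of $x$, the variable $\langle q,x\rangle$ is Gaussian with a variance $V\in[0,1]$. We have
$$\sqrt V\ge V+\tfrac12V(1-V),\qquad \mathbb EV=\theta,\qquad \mathbb EV(1-V)=\theta(1-\theta)(1-\|q\|_4^4).$$
With $c_0=\theta(1-\theta)/\sqrt{2\pi}$, it follows that
$$\mathbb Eb(x_i,h)\ge\beta r^2/2+c_0(1-\|q\|_\infty^2). \tag{8}$$

For $M\ge1$ define $w(t,h)=\min\{\sqrt b,\ Mb,\ M\big||t|-z_0\big|\}$, where $b=b(\chi(t),h)$. This function is Lipschitz on each of the three regions separated by $t=\pm z_0$, and it tends to zero on their boundaries. It is therefore Lipschitz on $\mathbb R^2$. Also,
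$$0\le b-w^2\le M^{-2}+b\,\mathbf 1\{b\ge M^2(|t|-z_0)^2\}.$$
Since $\mathbb Eh^2\le4$, the expectation of this bound at $t=z_i$ tends to zero as $M\to\infty$, uniformly in $q$ and $n$.

Suppose $r\le1$. On the event $|z_i|\le z_0/2$ we have $b=|\sum_{j\ne i}q_jx_j|$, and $\sum_{j\ne i}q_j^2\ge r^2/2$. The Paley–Zygmund inequality gives $\mathbb Ew^2\ge c\min(r,M^2r^2)$. For $r$ below a constant $r_0$ and $M$ large, this is at least $2r^2$, which bounds the right side of (8).

For $r\ge r_0$, enlarge $M$ so that $\mathbb E(b-w^2)\le c_0r_0^2/8$. In both cases, $\mathbb Ew^2$ is at least the right side of (8) minus $c_0r^2/8$. Sum over rows and use (3) to obtain $c_1=c_0/8$. ∎

For a matrix $A$ with singular values $a_j$, let $\nu(A)=\sum_ja_j^2/(1+a_j^2)$. The quantity
$$\sum_j\min(a_j^2,1)=\min_P\big(\operatorname{rank}P+\|A-P\|_F^2\big)$$
lies between $\nu(A)$ and $2\nu(A)$. Let $S$ be the random support of one column of $X$, and define
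$$\bar\nu(B)=\mathbb E\,\nu(B_{S^c,S}),\qquad\Psi(H)=\sum_{i,j}\min\big((H^0_{ij})^2,1\big).$$
These definitions give
$$\bar\nu(B+B')\le4\bar\nu(B)+2\|B'\|_F^2,\qquad\Psi(H+H')\le2\Psi(H)+2\|H'\|_F^2. \tag{9}$$

**Lemma 6.** *For fixed $B\in\mathbb R^{n\times n}$ and $u\ge1$, the following hold with probability at least $1-Ce^{-u}$:*

(i) $\|BX\|_F^2\le C(L\|B\|_F^2+u\|B\|^2)$;

(ii) $|\Xi(B)|\le C(\sqrt{Lu}\,\|B\|_F+u\|B\|)$;

(iii) $\|w(Z,BX)\|_F\ge\sqrt L\,\omega(B)-C(1+\|B\|)\sqrt u$;

(iv) $\Psi(BX)\ge cL\bar\nu(B)-Cu$.

*Proof.* Parts (i) and (iii) follow from Lemma 3.

For (ii), we use the decoupling proof of the Hanson–Wright inequality [19]. The diagonal part is a sum of independent centered terms with sub-Gaussian variance proxy $CL\|B\|_F^2$. For one column, the off-diagonal part equals $4\mathbb E_J\langle\operatorname{sign}x_J,B_{J,J^c}x_{J^c}\rangle$, where $J$ is a uniformly random subset. Its moment generating function at $\lambda$ is at most
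$$\mathbb E\exp(8\lambda^2\|B_{J,J^c}x_{J^c}\|_2^2)\le\exp(C\lambda^2\|B\|_F^2)\qquad\text{for }|\lambda|\le c/\|B\|.$$
Here we used that $x$, given its support, is Gaussian with covariance at most $I$. Multiply over columns and apply Chernoff's bound.

For (iv), let $S_j$ be the support of column $j$ and put $T=\sum_j\nu(B_{S_j^c,S_j})$. With $K=(I+A^\top A)^{-1}$, the block inverse formula shows that deleting column $i$ of $A$ lowers $\nu(A)$ by
$$1-(K^2)_{ii}/K_{ii}\in[0,\,1-K_{ii}].$$
These decrements sum to at most $\nu(A)$, and the same holds for rows. Lemma 4 thus applies, with $T_{ij}$ obtained by deleting index $i$ from the $j$th submatrix. It gives $T\ge L\bar\nu(B)/2-Cu$ with probability at least $1-e^{-u}$.

Now condition on the supports. The entries of $(BX)^0$ form a centered Gaussian vector whose covariance $\Sigma$ satisfies $\operatorname{tr}\Sigma(I+\Sigma)^{-1}=T$. Write this vector as an independent Gaussian sum $h'+h''$, where $h'$ has covariance $\Sigma(I+\Sigma)^{-1}\preceq I$, and condition on $h''$.

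Then $\sqrt\Psi$ is a 1-Lipschitz function of a standard Gaussian vector. For standard Gaussian $g$, $0\le a\le1$ and any $y$, we have $\mathbb E\min((ag+y)^2,1)\ge a^2/8$. Hence the conditional mean of $\Psi$ is at least $T/8$, and Lemma 3 completes the proof. ∎

### B. Proof of Lemma 1

**Step 1: A finite family.** Let $\eta=n^{-24}$. A *codeword* is defined like an edit, except that its blocks need not be orthogonal. Instead, they have entries in $\eta\mathbb Z$ and norm at most $1+3/m$. Any product of consecutive factors of a codeword has norm at most $e^3$.

Write $\tilde Q=I+\tilde E$ for the product of a codeword and $N$ for its number of non-identity blocks. At most $n^{CN}$ codewords have a given $N$. The products of the first $\ell$ factors of an edit and of a codeword are denoted by $Q_\ell$ and $\tilde Q_\ell$.

By a union bound, with probability at least $1-\delta$ every codeword has the following properties.

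- Parts (ii) and (iii) of Lemma 6 hold for $B=\tilde E$ with $u=CN\Lambda$.
- Part (iv) holds for $B=\tilde E/\sigma$ with $u=CN\Lambda$, for each power of two $\sigma\in[n^{-20},1]$.
- For every $\ell$ and every set $J$ of rows,
$$\|(W_\ell\tilde Q_{\ell-1}X)_J\|_F^2\le C_1(L|J|+N\Lambda). \tag{10}$$

The first two properties are trivial for $N=0$. The third uses part (i) with $u=C(N+|J|)\Lambda$, together with $L\ge\Lambda$. It implies $\|X\|_F^2\le C_1nL$. Fix such an $X$ and an arbitrary edit.

**Step 2: Sampling a codeword.** Given $s\in[n^{-21},1]$, put $v_g=\sqrt m\,t_g/s$. For each gate, either choose $p_g\in[\min(1,v_g),1]$, or *drop* the gate by setting $p_g=0$.

Independently for each gate, let $\tilde R_g=I$ with probability $1-p_g$. Otherwise, obtain $\tilde R_g$ by unbiased random rounding of the entries of $I+(R_g-I)/p_g$ to adjacent points of $\eta\mathbb Z$. Write $\tilde{\mathbb E}$ for expectation over this sampling.

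For orthogonal $R$,
$$\Big(I+\frac{R-I}p\Big)\Big(I+\frac{R-I}p\Big)^\top=I+\frac{1-p}{p^2}(R-I)(R-I)^\top.$$
Thus $\|\tilde R_g\|\le\sqrt{1+s^2/m}+2\eta$, and the result is a codeword. Moreover, $\tilde{\mathbb E}N\le\sum_gp_g$. If no gate is dropped, independence of the layers gives $\tilde{\mathbb E}\tilde Q_\ell=Q_\ell$ for all $\ell$.

For a gate $g$ in layer $\ell$ and a matrix $M$, let $M_g$ consist of the rows of $W_\ell Q_{\ell-1}M$ on which $g$ acts. We claim that
$$\tilde{\mathbb E}\|(\tilde Q-Q)M\|_F^2\le C\sum_gp_g\Big(\frac{s^2}m\mathbf 1_{p_g<1}+\eta^2\Big)\|M_g\|_F^2+Cs^2\sum_{g\text{ dropped}}v_g^2\|M_g\|_F^2. \tag{11}$$
To see this, put $\bar A_\ell=\tilde{\mathbb E}\tilde A_\ell$ and expand
$$\tilde Q-Q=\sum_\ell\tilde A_m\cdots\tilde A_{\ell+1}\big[(\tilde A_\ell-\bar A_\ell)+(\bar A_\ell-A_\ell)\big]Q_{\ell-1}.$$
The centered terms are mutually orthogonal in mean square, as one sees by averaging first over the layer of smaller index. A sampled gate has mean squared error at most $2(1-p_g)t_g^2/p_g+8p_g\eta^2$, and $t_g^2\le p_g^2s^2/m$ when $p_g<1$. This gives the first sum in (11). Cauchy–Schwarz over the $m$ remaining terms gives the second.

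**Step 3: Gates that carry too much energy.** Take $s=1$ and $p_g=\min(1,v_g)$. Jensen's inequality and (10) give
$$\|(W_\ell Q_{\ell-1}X)_J\|_F^2\le C_1(L|J|+m\kappa\Lambda).$$
Call $g$ *loud* if $\|X_g\|_F^2>3C_1L$. If a layer has $k$ loud gates, they occupy at most $2k$ rows, so $k\le m\kappa\Lambda/L\le\kappa$. There are thus at most $m\kappa$ loud gates in total. From now on they always receive $p_g=1$.

For $s=\epsilon\sigma$, define the error of the sampled codeword by
$$\mathcal E_\sigma=N\Lambda+\sigma^{-2}\big(\|(\tilde Q-Q)X\|_F^2+L\|\tilde Q-Q\|_F^2\big).$$
Apply (11) with $M=X$ and $M=I$. Loud gates contribute only rounding error, and $\eta^2\|X\|_F^2\le CLs^2/m$. Since $\Lambda\le\epsilon^2L/m$,
$$\tilde{\mathbb E}\mathcal E_\sigma\le\frac{C\epsilon^2L}m\Big(\sum_gp_g+m\sum_{g\text{ dropped}}v_g^2\Big). \tag{12}$$

**Step 4: Quadratic growth.** Take $\sigma=1$, and let $p_g=\min(1,v_g)$ for gates that are not loud. Then $\sum_gp_g\le2m\kappa/\epsilon$, so $\tilde{\mathbb E}\mathcal E_1\le C\epsilon L\kappa$.

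Part (ii) gives $|\Xi(\tilde E)|\le C(\sqrt{L\mathcal E_1}\,\|E\|_F+\mathcal E_1)$. Since $\Xi$ is linear and the sampling is unbiased,
$$|\Xi(E)|\le CL\big(\sqrt{\epsilon\kappa}\,\|E\|_F+\epsilon\kappa\big). \tag{13}$$
Because $w$ is Lipschitz, so is $\omega$ in Frobenius norm. Part (iii) therefore gives $\|w(Z,EX)\|_F\ge\sqrt L\,\omega(E)-C\sqrt{\mathcal E_1}$. Average this inequality and apply Lemma 5. For aligned $Q$, we obtain
$$\|b(X,EX)\|_1\ge L(\beta/2+c_1)\|E\|_F^2-CL\sqrt{\epsilon\kappa}\,\|E\|_F.$$
Together with (7) and (13), this proves (5).

**Step 5: Growth at smaller scales.** This step and the next do not use alignment. For each $\sigma$, drop the gates that are not loud and have $v_g<1/m$. Sample the other gates as before. Part (iv), (9) and (12) yield
$$\Psi(EX/\sigma)\ge cL\bar\nu(E/\sigma)-\frac{C\epsilon^2L}m\Big(m\kappa+\sum_g\min(1,v_g,mv_g^2)\Big),$$
where $v_g=\sqrt m\,t_g/(\epsilon\sigma)$.

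Multiply by $\sigma$ and sum over the powers of two in $[n^{-20},1]$. For real $h$ and $0\le a\le2$,
$$\sum_\sigma\sigma\min(h^2/\sigma^2,1)\le4|h|,\qquad\sum_\sigma\frac{\sigma a^2}{a^2+\sigma^2}\ge\frac a4-n^{-20}.$$
Only $O(\log m)$ scales have $1/m\le v_g\le1$, and the other scales contribute geometric series. Hence
$$\sum_\sigma\sigma\min(1,v_g,mv_g^2)\le C\epsilon^{-1}\log m\cdot\min(1,\sqrt m\,t_g).$$
Let $E^{\rm off}$ be $E$ with its diagonal removed. Jensen's inequality gives $\mathbb E_S\|E_{S^c,S}\|_*\ge\theta(1-\theta)\|E^{\rm off}\|_*$. For some $c_2>0$, we conclude that
$$\mathcal G(E):=L^{-1}\|(EX)^0\|_1-c_2\|E^{\rm off}\|_*\ge-C\epsilon\kappa\log m-Cn^{-19}. \tag{14}$$

**Step 6: Very small edits.** We remove the last term of (14). It is absorbed by the preceding term if $\kappa\ge n^{-10}$, and $E=0$ if $\kappa=0$.

Otherwise, $\tau=\sum_gt_g$ equals $\sqrt m\,\kappa$. Put $k=\lceil n^{-10}/\kappa\rceil$ and replace every gate by its $k$th power. The new edit has product $I+E'$ and cost at most $k\kappa\le2n^{-10}$. Expanding both products to first order in the matrices $R_g-I$ gives
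$$\|E'-kE\|\le(k\tau)^2+k\tau^2\le Cn^{-19}.$$
The function $\mathcal G$ is positively homogeneous. It is $Cn$-Lipschitz in operator norm because $\|X\|_F^2\le C_1nL$. Applying (14) to the new edit gives
$$k\,\mathcal G(E)\ge-C\epsilon k\kappa\log m-Cn^{-18}.$$
Since $\epsilon k\kappa\ge n^{-11}$, we have $\mathcal G(E)\ge-C\epsilon\kappa\log m$ in all cases.

**Putting together** The diagonal of $E$ has nuclear norm $\|E\|_F^2/2$, and $\|b(X,EX)\|_1\ge\|(EX)^0\|_1$. Thus (7), (13) and Step 6 give
$$F(Q)\ge L\big(c_2\|E\|_*-C\|E\|_F^2-C\epsilon\kappa\log m\big).$$
Adding a large constant multiple of (5) removes the Frobenius term and proves (6). ∎

### C. Proof of Lemma 2

Put $\Delta=\|D-D_\sharp\|_*$. Let $U_\ell$ and $V_\ell$ be the products of the first $\ell$ layers of $D$ and $D_\sharp$. We absorb the final signed permutations, so that $U_d=D$ and $V_d=D_\sharp$. Each column of $U_\ell$ or $V_\ell$ is supported in one cell of $\mathcal P_\ell$.

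**Step 1: Aligning all levels.** Define $\mu_\ell(y)=\|V_\ell^\top y\|_\infty$. A column of $V_\ell$ is a unit combination of at most two columns of $V_{\ell-1}$, taken from different cells. If $y$ and $y'$ are supported in different cells of $\mathcal P_{\ell-1}$, Cauchy–Schwarz therefore gives
$$\mu_\ell(y+y')^2\le\mu_{\ell-1}(y)^2+\mu_{\ell-1}(y')^2. \tag{15}$$
Summing (15) over the outputs of each gate of $D$ shows that $\sum_i(1-\mu_\ell(U_\ell e_i)^2)$ is nondecreasing in $\ell$. At $\ell=d$ it is at most $\|D-D_\sharp\|_F^2\le2\Delta$. By (3), we can permute and change the signs of the columns of each intermediate $U_\ell$ so that
$$\|U_\ell-V_\ell\|_F^2\le8\Delta\qquad(0\le\ell\le d). \tag{16}$$

Set $H_\ell=U_{\ell-1}^\top U_\ell$ and $G_\ell=V_{\ell-1}^\top V_\ell$. Each is a layer times a signed permutation. It therefore consists of blocks of size one or two. We call the rows of a block its *inputs* and the columns its *outputs*.

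**Step 2: Classifying blocks.** Let $\gamma$ be a small absolute constant. An index $i$ is *good* at level $\ell$ if $\|(U_\ell-V_\ell)e_i\|_2\le\gamma$. A block of $H_\ell$ or $G_\ell$ is *clean* if its inputs are good at level $\ell-1$ and its outputs are good at level $\ell$. By (16), each level has at most $C\Delta$ blocks that are not clean.

If $i$ is an output of a clean block of $H_\ell$, then
$$\|(H_\ell-G_\ell)e_i\|_2=\|(V_{\ell-1}-U_{\ell-1})H_\ell e_i+(U_\ell-V_\ell)e_i\|_2\le3\gamma. \tag{17}$$
The same bound holds for a clean block of $G_\ell$.

Every clean $2\times2$ block of $H_\ell$ has the form $\operatorname{Rot}(\phi)P$, where $\operatorname{Rot}(\phi)$ is a rotation by an angle $0\le\phi\le4\gamma$ after suitably ordering the inputs. There are two cases.

- *Shared block.* The matrix $G_\ell$ has a block with the same inputs and outputs. Let $P$ be that block and use (17).
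- *Unshared block.* Otherwise, some entry has modulus at most $3\gamma$. Indeed, if all four were larger, (17) would make the corresponding entries of $G_\ell$ nonzero. Let $P$ be the nearest signed permutation.

Put $\rho=\gamma/\sqrt d$. Let $T$ be the sum of $\min(\phi,\rho)$ over all clean $2\times2$ blocks of all $H_\ell$. Define $T^\sharp$ in the same way, with the two networks exchanged. We will show that
$$\rho(T+T^\sharp)\le C\Delta. \tag{18}$$

**Step 3: A Riesz product.** Let $J=\operatorname{Rot}(\pi/2)$. Form $\hat H_\ell$ by multiplying each clean $2\times2$ block of $H_\ell$ on the left by $I+\rho J$. That block becomes $(\hat cI+\hat sJ)P$, where
$$\hat c=\cos\phi-\rho\sin\phi,\qquad 0\le\hat s\le\phi+\rho,\qquad1-\hat c\ge(\phi^2+\rho\phi)/3.$$
Set $\hat U_\ell=\hat H_1\cdots\hat H_\ell$. Then $\|\hat U_\ell\|^2\le(1+\rho^2)^d\le e^{\gamma^2}$.

At a given level, write $y_i,u_i,v_i$ for the columns of $\hat U_\ell,U_\ell,V_\ell$, and put $\mu_i=\mu_\ell(y_i)$ and $r_i=\|u_i-v_i\|_2$. By induction, $y_i$ is supported in the cell of $u_i$ and
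$$\langle y_i,u_i\rangle=1.$$
In the inductive step, the cross terms vanish because the two inputs have disjoint supports. The term containing $\rho$ vanishes because $J$ is skew-symmetric.

It follows that $\|y_i-u_i\|_2^2\le e^{\gamma^2}-1$. For good $i$ we obtain $\|y_i-v_i\|_2\le3\gamma$. Thus $y_i$ and $v_i$ lie in the same cell, and
$$\mu_i=\langle y_i,v_i\rangle,\qquad|\mu_i-1|\le2r_i,\qquad|\langle y_i,v_j\rangle|\le3\gamma\quad(j\ne i). \tag{19}$$

Consider the potential $M_\ell=\sum_i\mu_i^2$, for which $M_0=n$. Since $\langle\hat U_d,D\rangle=n$, duality of the operator and nuclear norms gives
$$n-2\Delta\le\langle\hat U_d,D_\sharp\rangle\le\sum_i\mu_i\le(n+M_d)/2.$$
Therefore
$$M_d-M_0\ge-4\Delta. \tag{20}$$

**Step 4: The change across one block.** By (15), blocks that were not modified do not increase the potential. Consider a clean block with inputs $a,b$ and outputs $i,j$. Quantities indexed by inputs refer to level $\ell-1$, and those indexed by outputs refer to level $\ell$.

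*Shared block.* By (19), the pair $(\mu_i,\mu_j)$ is obtained from $(\mu_a,\mu_b)$ by the entrywise product of $P$ and $(\hat cI+\hat sJ)P$. Column signs cancel in this product, so we may write these matrices as $\operatorname{Rot}(\psi)$ and $\sqrt{1+\rho^2}\operatorname{Rot}(\psi')$.

Their entrywise product is symmetric. It has eigenvalue $\hat c$ on $(1,1)$ and eigenvalue $\sqrt{1+\rho^2}\cos(\psi+\psi')$ on $(1,-1)$. The potential thus changes by at most
$$-\tfrac12(1-\hat c^2)(\mu_a+\mu_b)^2+\tfrac12\rho^2(\mu_a-\mu_b)^2\le-\tfrac13\rho\phi+4\rho^2(r_a^2+r_b^2). \tag{21}$$

*Unshared block.* Suppose $P$ associates $i$ with $a$ and $j$ with $b$. By (17), columns $i$ and $j$ of $G_\ell$ are within $7\gamma$ of $\pm e_a$ and $\pm e_b$. Up to a common sign,
$$y_i=\hat c\,y_a\pm\hat s\,y_b,\qquad v_i=\sqrt{1-\sigma_i^2}\,v_a\pm\sigma_iv_{b'},$$
where $0\le\sigma_i\le7\gamma$. We take $\sigma_i=0$ if the block of $G_\ell$ has size one.

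We have $b'\ne b$, since otherwise $j$ would belong to the same block of $G_\ell$, and the block would be shared. Disjoint supports give $\langle y_a,v_{b'}\rangle=\langle y_b,v_a\rangle=0$. Using (19) and $\hat c\mu_a\ge1/2$, we find
$$\mu_i\le\hat c\mu_a-\tfrac14\sigma_i^2+3\gamma(\phi+\rho)\sigma_i\le\hat c\mu_a+18\gamma^2\phi^2+3\gamma\rho\min(\sigma_i,\rho).$$
The same bound holds for $j$ and $b$. Square and add. For small $\gamma$, the decrease $1-\hat c$ absorbs the terms in $\phi^2$. The potential changes by at most
$$-\tfrac13\rho\phi+C_0\gamma\rho\big(\min(\sigma_i,\rho)+\min(\sigma_j,\rho)\big), \tag{22}$$
where $C_0$ is an absolute constant independent of $\gamma$.

**Step 5: Summation.** In (22), the block of $G_\ell$ containing $i$ has size one, or is not clean, or is clean and unshared. In the last case, $\sigma_i$ is the sine of its angle. The sum of all the terms $\min(\sigma_i,\rho)$ is therefore at most $2T^\sharp+C\rho d\Delta$.

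Sum (21) and (22) over all levels, and use (16), (20) and $\rho^2d=\gamma^2$. This gives
$$\rho T\le C\Delta+6C_0\gamma\rho T^\sharp.$$
The argument is symmetric in the two networks, so the same inequality holds with $T$ and $T^\sharp$ exchanged. Choosing $6C_0\gamma\le1/2$ and adding the two proves (18).

**Step 6: Building the edit.** Factor $H_\ell=R\,H'$, where the layer $R$ contains the rotations $\operatorname{Rot}(\phi)$ of all clean $2\times2$ blocks of $H_\ell$. Factor $G_\ell=R^\sharp G'$, where $R^\sharp$ contains the rotations of only the clean unshared blocks of $G_\ell$.

Clean shared blocks are now identical in $H'$ and $G'$. Any other column whose blocks in both networks are clean is a signed coordinate vector in both $H'$ and $G'$. By (17), these two vectors are within $11\gamma$ of each other, so they are equal.

After the identical blocks are removed, at most $C\Delta$ rows and columns remain. Hence $H'G'^\top$ is the identity outside $C\Delta$ coordinates. On those coordinates it is a product of a layer, a signed permutation and a layer. Thus
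$$H_\ell G_\ell^\top=R\,(H'G'^\top)\,R^{\sharp\top}$$
is a product of six layers, and the middle four have at most $C\Delta$ nontrivial gates.

Put $W^{(\ell)}=V_{\ell-1}^\top D_\sharp$, which does not depend on $D$. Telescoping gives
$$D^\top D_\sharp=\big(W^{(d)\top}G_dH_d^\top W^{(d)}\big)\cdots\big(W^{(1)\top}G_1H_1^\top W^{(1)}\big).$$
This is an edit with $m=6d$, in which each $W^{(\ell)}$ is used six times. A rotation by $\phi$ has $\min(1,\sqrt m\,t_g)\le\min(\phi,\rho)/\rho$. By (18),
$$\kappa\le\frac1{6d}\Big(Cd\Delta+\frac{T+T^\sharp}\rho\Big)\le C\Delta.\qquad∎$$
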